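\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Law}{\mathcal L}
\newcommand{\EFM}{\mathcal E_N^{\mathrm{FM}}}

\title{A Short Discrete-Time Proof of the Convergence of Langevin-RePaint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Langevin-RePaint, introduced by Zhao, Yang, Li and Fukumizu, draws conditional
samples from a single flow matching model of a joint distribution. Their main
theorem bounds its total variation error. The proof embeds the sampler in a
continuous-time process and differentiates relative entropy along a
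Fokker--Planck equation. We give a short proof with no stochastic calculus and
no partial differential equation. We split the noise of one step into two
halves and expand one relative entropy by the chain rule in both orders.
Comparing the expansions gives the contraction and the discretization error
together. The proof uses five of the eight original assumptions, and it
improves the error term $L^{-1/4}$ to $L^{-1/3}$, where $L$ is the number of
sampling steps. A short supplement recovers the version of the theorem with a
general correction window.
\end{abstract}

\section{Introduction}

The conditional randomization test \cite{candes} checks whether two variables
are independent given a set $X_S$ of others by resampling one of them given
$X_S$. Its type-I error is governed by the total variation (TV) error of the
resampler \cite{berrett}. Causal discovery calls for such tests with many
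different sets $S$. Zhao, Yang, Li and Fukumizu \cite{zhao} therefore train one
flow matching model \cite{lipman} and condition it at sampling time. Their
sampler, Langevin-RePaint, is a variant of RePaint \cite{repaint} whose last
steps use only half of the score. The same half step appears in Hyv\"arinen's
sampling by half-denoising \cite{hyv}. The main theorem of \cite{zhao}, their
Theorem~1, bounds the expected TV error after $L$ steps by
\begin{equation}\label{eq:old}
C\Big[\sqrt{\log L}\,e^{-cL^{1/4}}+L^{-1/4}+\sqrt{L^{3/4}\EFM}\Big],
\end{equation}
where $\EFM$ is the mean squared error of the learned velocity.

The only proof of \eqref{eq:old} that we know is the original one. It follows
the interpolation method of Vempala and Wibisono \cite{vw}, which has been
extended to inexact scores \cite{yw} and to decreasing step sizes \cite{pmm}.
Much of its length goes into making this method applicable. One must derive a
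Fokker--Planck equation, justify differentiating the entropy, and show that the
entropy does not jump at grid points. In \cite{zhao}, the last task in turn
calls for a Hessian bound on the smoothed log-density.

Our argument avoids these tasks by comparing one step with the joint law of a
target sample and a noisy copy of it. This law underlies the proximal sampler
\cite{lst,ccsw}, and Liang and Chen \cite{lc} observed that a Langevin step is
an approximate proximal step. For the exact proximal step, entropy contraction
is proved in \cite{ccsw}, and the entropy decrease is bounded below by Fisher
information in \cite{cw}. We use none of these theorems. Instead, two
applications of the chain rule treat an arbitrary random drift directly. The
result, Lemma~\ref{lem:step}, is a discrete counterpart of the differential
inequality in \cite{vw,yw}; we do not know an earlier occurrence of its proof.
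Reeves and Pfister \cite{rp} analyze diffusion samplers in a similar
discrete-time spirit.

\medskip\noindent\textbf{Contributions.}
\textit{(1) A one-step inequality.} We replace the continuous-time analysis by a
single lemma. Apart from elementary facts, the only result quoted in our proofs
is the log-Sobolev inequality for strongly log-concave densities, which
\cite{zhao} also uses.
\textit{(2) The main theorem.} We prove \eqref{eq:old}, with a better rate, from
a subset of its hypotheses. No pointwise estimate of the smoothed score and no
moment recursion is needed.
\textit{(3) General windows.} We also recover Theorem~3 in the appendix of
\cite{zhao}, including its explicit exponent.

Section~\ref{sec:methods} describes the sampler and states the theorem.
Appendix~\ref{app:prelim} lists the standard facts we use, and
Appendix~\ref{app:theory} contains the proofs.

\section{Methods}\label{sec:methods}

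\subsection{Flow matching (FM)}

Let $X=(Y,Z)\in\R^d\times\R^q=\R^p$ have density $p_1$, where $Z=X_S$ is
observed and $Y=X_{S^c}$ is to be imputed. Write $\pi_z$ for the density of $Y$
given $Z=z$, and $[x]_Y$ for the first $d$ coordinates of $x$. With
$\varepsilon\sim N(0,I_p)$ independent of $X$, put
\[
X(t)=tX+(1-t)\varepsilon,\qquad v_t^*(x)=\E[X-\varepsilon\mid X(t)=x].
\]
An estimate $\widehat v_t$ of $v_t^*$ is trained on a dataset $\D$ of size $N$,
independent of $(X,\varepsilon)$. Its error, averaged also over $\D$, is
\[
\mathcal E_N(t)=\E\big|\widehat v_t(X(t))-v_t^*(X(t))\big|^2,
\qquad \EFM=\int_0^1\mathcal E_N(t)\,dt .
\]

\subsection{Langevin-RePaint and its convergence}

Fix a window width $\delta$, and let $t_\ell=\ell/L$. The half-score map is
\[
G_t(x)=\frac{1+t}{2t}\,x+\frac{1-t}{2}\,\widehat v_t(x).
\]
The sampler of \cite{zhao} starts at $\widetilde X_0\sim N(0,I_p)$ and iterates
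\begin{equation}\label{eq:sampler}
\begin{aligned}
\widehat X_\ell&=
\begin{cases}
\widetilde X_\ell+(1-t_\ell)\widehat v_{t_\ell}(\widetilde X_\ell),
  & t_\ell<1-\delta\quad\text{(warm-up)},\\
G_{t_\ell}(\widetilde X_\ell), & t_\ell\ge 1-\delta,
\end{cases}\\
\widetilde X_{\ell+1}&=t_{\ell+1}\big([\widehat X_\ell]_Y,Z\big)
  +(1-t_{\ell+1})\varepsilon_{\ell+1},
\end{aligned}
\end{equation}
with fresh standard Gaussian vectors $\varepsilon_{\ell+1}$. Let
$\widehat P_{Y\mid Z}$ be the law of the output $[\widehat X_{L-1}]_Y$ given
$(\D,Z)$.

\begin{theorem}\label{thm:main}
Let $\delta=L^{-1/4}$. Under Assumptions~\ref{as:joint}--\ref{as:time}, there is
a constant $C$, independent of $N$ and $L$, such that
\[
\E\,\TV\big(\widehat P_{Y\mid Z},\pi_Z\big)
\le C\Big[L^{-1/3}+\sqrt{L^{3/4}\EFM}\Big].
\]
\end{theorem}

The assumptions are stated in Appendix~\ref{app:assumptions}. Each is a
hypothesis of \cite[Theorem~1]{zhao}, so Theorem~\ref{thm:main} implies that
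result in full. If $\EFM=O(N^{-\kappa})$, the choice $L\asymp N^{12\kappa/17}$
gives a TV error of order $N^{-4\kappa/17}$, where \eqref{eq:old} gives
$N^{-\kappa/5}$. This gain passes to the type-I error bound
\cite[Theorem~2]{zhao}, whose excess over the nominal level is the test sample
size times the expected TV error.

\subsection{Outline of the proof}

We keep two devices of \cite{zhao}: an oracle chain driven by $v_t^*$, and a
split of the error into learning error, oracle error and last-step error.
Table~\ref{tab:compare} shows what changes. The second and third rows use the
density comparison hypothesis of the theorem (Assumption~\ref{as:density}),
which \cite{zhao} applies only to the learning error. The better rate arises
because the chain forgets all but its last $O(L^{2/3})$ steps, in which the
noise level is $O(L^{-1/3})$.

\begin{table}[ht]
\centering\small
\caption{The two proofs of the main theorem.}\label{tab:compare}
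\begin{tabular}{p{0.17\linewidth}p{0.44\linewidth}p{0.29\linewidth}}
\toprule
Task & In \cite{zhao} (their lemma numbers) & Here\\
\midrule
Entropy decay & It\^o's formula, Fokker--Planck equation, differentiation and
 continuity of entropy (Lemma 4) & Chain rule in two orders\\
Smoothed score & Posterior mode and deviation bounds, Poincar\'e inequality
 (Lemma 2) & Jensen's inequality\\
Moments & Dissipativity recursion (Lemma 3) & Immediate\\
Initial entropy & Mode and normalization estimates (Lemma 3)
 & Log-Sobolev inequality\\
Last step & Second-order expansion, cancellation by integration by parts
 (Lemma 6) & First-order bound\\
Learning error & Chain rule along paths (Lemma 5) & The same\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The convergence of Langevin-RePaint follows from an entropy inequality for a
single step. That inequality asks only that the drift be close to the target
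score in mean square. Score smoothing, noise in the observed coordinates and
unequal consecutive step sizes therefore all enter through one error term. We
do not claim that the rate $L^{-1/3}$ is optimal.

\begin{thebibliography}{99}\small
\bibitem{be} D. Bakry and M. \'Emery. Diffusions hypercontractives.
\emph{S\'eminaire de Probabilit\'es XIX}, 177--206, 1985.
\bibitem{berrett} T. B. Berrett, Y. Wang, R. F. Barber and R. J. Samworth. The
conditional permutation test for independence while controlling for
confounders. \emph{J. R. Stat. Soc. B}, 82:175--197, 2020.
\bibitem{candes} E. Cand\`es, Y. Fan, L. Janson and J. Lv. Panning for gold:
`model-X' knockoffs for high dimensional controlled variable selection.
\emph{J. R. Stat. Soc. B}, 80:551--577, 2018.
\bibitem{ccsw} Y. Chen, S. Chewi, A. Salim and A. Wibisono. Improved analysis
for a proximal algorithm for sampling. \emph{COLT}, 2022.
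\bibitem{cw} S. Chewi and A. Wibisono. Complexity of non-log-concave sampling in
Fisher information. arXiv:2605.15859, 2026.
\bibitem{hyv} A. Hyv\"arinen. A noise-corrected Langevin algorithm and sampling
by half-denoising. arXiv:2410.05837, 2024.
\bibitem{lst} Y. T. Lee, R. Shen and K. Tian. Structured logconcave sampling
with a restricted Gaussian oracle. \emph{COLT}, 2021.
\bibitem{lc} J. Liang and Y. Chen. A proximal algorithm for sampling.
arXiv:2202.13975, 2022.
\bibitem{lipman} Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel and M. Le.
Flow matching for generative modeling. \emph{ICLR}, 2023.
\bibitem{repaint} A. Lugmayr, M. Danelljan, A. Romero, F. Yu, R. Timofte and
L. Van Gool. RePaint: Inpainting using denoising diffusion probabilistic
models. \emph{CVPR}, 2022.
\bibitem{pmm} F. Pedrotti, J. Maas and M. Mondelli. Improved convergence of
score-based diffusion models via prediction-correction. arXiv:2305.14164, 2023.
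\bibitem{rp} G. Reeves and H. D. Pfister. Information-theoretic proofs for
diffusion sampling. arXiv:2502.02305, 2025.
\bibitem{vw} S. Vempala and A. Wibisono. Rapid convergence of the unadjusted
Langevin algorithm: Isoperimetry suffices. \emph{NeurIPS}, 2019.
\bibitem{yw} K. Y. Yang and A. Wibisono. Convergence of the inexact Langevin
algorithm in KL divergence with application to score-based generative models.
arXiv:2211.01512, 2022.
\bibitem{zhao} S. Zhao, Y. Yang, S. Li and K. Fukumizu. Reusable conditional
resampling via flow matching for constraint-based causal discovery.
arXiv:2602.08315, 2026.
\end{thebibliography}

\appendix

\section{Preliminaries}\label{app:prelim}

We write $\Law(U)$ for the law of $U$. We use Pinsker's inequality
$\TV\le\sqrt{\KL/2}$, convexity and data processing for $\KL$ and $\TV$, and the
chain rule for $\KL$. We also need three standard facts.

\paragraph{Log-Sobolev inequality \cite{be}.}
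Let $\pi=e^{-V}$ be a probability density with $V\in C^2(\R^d)$ and
$\nabla^2V\succeq\lambda I$ for some $\lambda>0$. Every smooth positive
probability density $\mu$ satisfies
\begin{equation}\label{eq:lsi}
\KL(\mu\|\pi)\le\frac1{2\lambda}\,\E_\mu\Big|\nabla\log\frac\mu\pi\Big|^2 .
\end{equation}

\paragraph{Tweedie's formula.}
Let $U=U_0+\sqrt a\,\xi$, with $\xi\sim N(0,I)$ independent of $U_0$. Then $U$
has a smooth positive density $\mu$, and differentiating the Gaussian kernel
gives
\begin{equation}\label{eq:tweedie}
\nabla\log\mu(U)=-a^{-1/2}\,\E[\xi\mid U].
\end{equation}

\paragraph{Divergence from a Gaussian.}
If $\nu$ has mean $u'$, then
\begin{equation}\label{eq:mean}
\KL\big(\nu\|N(u,aI)\big)
=\KL\big(\nu\|N(u',aI)\big)+\frac{|u'-u|^2}{2a}\ge\frac{|u'-u|^2}{2a}.
\end{equation}
The equality follows by integrating the log-ratio of the two Gaussian densities,
an affine function, against $\nu$.

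\section{Theoretical Results}\label{app:theory}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and $\|U\|=(\E|U|^2)^{1/2}$, where the
expectation covers all randomness, including $\D$ and $Z$. Constants $c,C>0$
may change from line to line. They depend only on $d$, $q$, $p_1$ and the
constants in the hypotheses. Put
\[
s=\nabla\log p_1,\qquad V_z=-\log\pi_z,\qquad b_z=-\nabla V_z=[s(\cdot,z)]_Y .
\]

\paragraph{The two chains.}
We index steps by the number $j=L-\ell$ that remain, and set
\[
M=\lfloor L\delta\rfloor,\qquad \tau_j=1-\frac jL,\qquad
\sigma_j=\frac{1-\tau_j}{\tau_j}=\frac j{L-j}.
\]
The half-score steps are $j=M,\dots,1$. We work with $2\le M\le L/2$, so that
$j/L\le\sigma_j\le2j/L\le1$. Let $A=[\widehat X_{L-M-1}]_Y$ be the last warm-up
prediction. By \eqref{eq:sampler}, the rescaled state
$\widehat W_j=\widetilde X_{L-j}/\tau_j$ satisfies
\[
\widehat W_j=(\widehat U_j,Z+\sigma_je_j),\qquad
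\widehat U_M=A+\sigma_M\xi_M,\qquad
\widehat U_{j-1}=[G_{\tau_j}(\tau_j\widehat W_j)]_Y+\sigma_{j-1}\xi_{j-1},
\]
where $(\xi_j,e_j)=\varepsilon_{L-j}$. The \emph{oracle chain}
$W_j=(U_j,Z+\sigma_je_j)$ starts from $U_M=\widehat U_M$ and follows the same
recursion with $v^*$ in place of $\widehat v$. Define
\[
H_j=\E\,\KL\big(\Law(U_j\mid\D,Z)\,\|\,\pi_Z\big),\qquad
\mathcal R=\sum_{j=2}^M\big\|(\widehat v_{\tau_j}-v^*_{\tau_j})(\tau_jW_j)\big\|^2 .
\]

\subsection{Assumptions}\label{app:assumptions}

The following are Assumptions 1, 2, 5, 7 and 8 of \cite{zhao} in our notation.
Their constants do not depend on $N$ or $L$.

\begin{assumption}[Smooth joint density]\label{as:joint}
The density $p_1$ is positive and $C^2$, $\|X\|<\infty$, and $s$ is
$K$-Lipschitz.
\end{assumption}

\begin{assumption}[Strongly log-concave conditionals]\label{as:convex}
For some $m>0$ and almost every $z$, $\nabla^2V_z\succeq mI$ on $\R^d$.
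\end{assumption}

\begin{assumption}[Last prediction]\label{as:last}
The field $\widehat v$ is measurable and finite. Almost surely,
$\widehat v_{\tau_1}$ is $C^1$ and $B$-Lipschitz. Also
$\|\widehat v_{\tau_1}(0)\|^2\le B_v$.
\end{assumption}

\begin{assumption}[Density comparison]\label{as:density}
For $2\le j\le M$, almost surely
$\Law(\tau_jW_j\mid\D)\le\Lambda\,\Law(X(\tau_j))$ as measures.
\end{assumption}

\begin{assumption}[Time comparison]\label{as:time}
$\sum_{j=2}^M\mathcal E_N(\tau_j)\le C_{\mathrm{time}}(M-1)\EFM$.
\end{assumption}

\subsection{The oracle chain as a Langevin recursion}

Let $\sigma=(1-t)/t$, so that $X(t)=t(X+\sigma\varepsilon)$. Given
$X+\sigma\varepsilon=w$, the density of $X$ is
$\nu_w(x)\propto p_1(x)e^{-|x-w|^2/(2\sigma^2)}$. Its score
$s(x)-(x-w)/\sigma^2$ is $\nu_w$-integrable and hence has mean zero. Thus
\[
s_\sigma(w):=\E[s(X)\mid X+\sigma\varepsilon=w]
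=-\sigma^{-1}\,\E[\varepsilon\mid X+\sigma\varepsilon=w].
\]
Since $X-\varepsilon=(X+\sigma\varepsilon)-\varepsilon/t$, we get
$v_t^*(tw)=w+(\sigma/t)s_\sigma(w)$. Now
\begin{equation}\label{eq:G}
G_t(tw)=w+\tfrac{1-t}2\big(\widehat v_t(tw)-w\big),
\end{equation}
and substituting $v^*$ for $\widehat v$ shows that the oracle recursion is
\begin{equation}\label{eq:oracle}
U_{j-1}=U_j+\tfrac12\sigma_j^2\,g_j+\sigma_{j-1}\xi_{j-1},
\qquad g_j=[s_{\sigma_j}(W_j)]_Y .
\end{equation}

\subsection{Analysis of Langevin-RePaint}

\begin{lemma}[One-step entropy inequality]\label{lem:step}
Let $\pi=e^{-V}$ be a probability density with $V\in C^2(\R^d)$,
$\nabla^2V\succeq mI$ for some $m>0$, and $b=-\nabla V$ Lipschitz. Let $(U,g)$
be a square-integrable random pair, and let $\xi\sim N(0,I)$ be independent of
it. For $a>0$, put
\[
U^+=U+ag+\sqrt{2a}\,\xi,\qquad \mu=\Law(U),\qquad \mu^+=\Law(U^+).
\]
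Then, for every $\theta\in(0,1)$,
\[
\big(1+(1-\theta)ma\big)\,\KL(\mu^+\|\pi)
\le\KL(\mu\|\pi)+\frac a{2\theta}\,\E|g-b(U^+)|^2 .
\]
\end{lemma}

\begin{proof}
Put $\Delta=g-b(U^+)$. We may write $\sqrt2\,\xi=\xi'+\xi''$, with $\xi',\xi''$
standard Gaussian and independent of each other and of $(U,g)$. Split the step as
\[
\bar U=U+\sqrt a\,\xi',\qquad U^+=\bar U+ag+\sqrt a\,\xi''.
\]
For comparison, let $Y\sim\pi$, and let $\bar Y$ be $Y$ plus independent
$N(0,aI)$ noise. We expand
\[
J=\KL\big(\Law(\bar U,U^+)\,\|\,\Law(\bar Y,Y)\big)
\]
in two ways.

\emph{Condition on the first coordinate.} By data processing, the first marginals
contribute at most $\KL(\mu\|\pi)$. Given $\bar Y=w$, the density of $Y$ is
$\rho_w(y)\propto\pi(y)e^{-|y-w|^2/(2a)}$, which satisfies \eqref{eq:lsi} with
$\lambda=1/a$. Given $\bar U=w$ and $g$, the law of $U^+$ is $N(w+ag,aI)$. The
log-ratio of this density to $\rho_w$ has gradient $g-b(y)$. Convexity of $\KL$
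and \eqref{eq:lsi} therefore give
\begin{equation}\label{eq:upper}
J\le\KL(\mu\|\pi)+\frac a2\,\E|\Delta|^2 .
\end{equation}

\emph{Condition on the second coordinate.} Put $r=\nabla\log(\mu^+/\pi)(U^+)$
and $\Delta_0=\E[\Delta\mid U^+]$. By \eqref{eq:tweedie},
\[
\E[\bar U-U^+\mid U^+]=a\nabla\log\mu^+(U^+)-a\,\E[g\mid U^+]=a(r-\Delta_0).
\]
Given $Y=y$, the law of $\bar Y$ is $N(y,aI)$. Hence \eqref{eq:mean} gives
\begin{equation}\label{eq:lower}
J\ge\KL(\mu^+\|\pi)+\frac a2\,\E|r-\Delta_0|^2 .
\end{equation}

Finally, $|r-\Delta_0|^2\ge(1-\theta)|r|^2-(\theta^{-1}-1)|\Delta_0|^2$. We have
$\E|\Delta_0|^2\le\E|\Delta|^2$ by Jensen's inequality, and
$\E|r|^2\ge2m\KL(\mu^+\|\pi)$ by \eqref{eq:lsi}. Comparing \eqref{eq:upper} with
\eqref{eq:lower} proves the lemma.
\end{proof}

\begin{lemma}[Oracle error]\label{lem:oracle}
Let Assumptions~\ref{as:joint} and \ref{as:convex} hold, and suppose that
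\begin{equation}\label{eq:star}
\|W_j\|\le C,\qquad \|s_{\sigma_j}(W_j)-s(W_j)\|\le C\sigma_j
\qquad(2\le j\le M).
\end{equation}
Then $H_1\le e^{-cM^3/L^2}H_M+CL^{-2/3}$.
\end{lemma}

\begin{proof}
By \eqref{eq:star}, $\|g_j\|\le C$. So \eqref{eq:oracle} gives
$\|W_j-(U_{j-1},Z)\|\le C\sigma_j$, and
\[
\|g_j-b_Z(U_{j-1})\|
\le\|s_{\sigma_j}(W_j)-s(W_j)\|+K\|W_j-(U_{j-1},Z)\|\le C\sigma_j .
\]
Given $(\D,Z)$, step \eqref{eq:oracle} has the form of Lemma~\ref{lem:step},
with $a=\sigma_{j-1}^2/2$ and $g=(\sigma_j/\sigma_{j-1})^2g_j$. Since
\[
\frac{\sigma_j}{\sigma_{j-1}}
=\Big(1+\frac1{j-1}\Big)\Big(1+\frac1{L-j}\Big)=1+O(1/j),
\]
we have $\|g-b_Z(U_{j-1})\|\le C(j/L+1/j)$, and so
$a\|g-b_Z(U_{j-1})\|^2\le C(j^4L^{-4}+L^{-2})$. Put $x_j=jL^{-2/3}$. Averaging
Lemma~\ref{lem:step} over $(\D,Z)$ yields
\begin{equation}\label{eq:rec}
\Big(1+\tfrac12(1-\theta)m\sigma_{j-1}^2\Big)H_{j-1}
\le H_j+\frac C\theta\,L^{-4/3}(1+x_j^4).
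\end{equation}
Take $\theta=1/2$. The factor on the left is at least
$1+mj^2/(16L^2)\ge e^{3cj^2/L^2}$, so the product of the factors with indices
$2,\dots,j$ is at least $e^{cx_j^3}$. Iterating \eqref{eq:rec} gives
\begin{equation}\label{eq:unrolled}
H_1\le e^{-cx_M^3}H_M+CL^{-4/3}\sum_{j=2}^M(1+x_j^4)e^{-cx_j^3}.
\end{equation}
The sum is at most $C\sum_{j\ge1}e^{-x_j}\le CL^{2/3}$.
\end{proof}

The next lemma uses the path comparison and the change of variables from
Lemmas 5 and 6 of \cite{zhao}. A cruder form of the latter is enough.

\begin{lemma}[From the oracle chain to the output]\label{lem:output}
Under Assumptions~\ref{as:joint} and \ref{as:last}, for $L\ge B+1$,
\[
\E\,\TV\big(\widehat P_{Y\mid Z},\pi_Z\big)
\le\tfrac12\sqrt{\mathcal R}+\sqrt{H_1/2}+CL^{-1/2}.
\]
\end{lemma}

\begin{proof}
Given $(\D,Z)$, let $\widehat\mu$ and $\mu$ be the laws of $\widehat U_1$ and
$U_1$. By \eqref{eq:G}, the output is $F(\widehat U_1)$, where
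\[
F(y)=y+\frac{f(y)}{2L},\qquad
f(y)=\big[\widehat v_{\tau_1}\big(\tau_1(y,Z+\sigma_1e_1)\big)\big]_Y-y .
\]
The noise $e_1$ is independent of $(\D,Z,\widehat U_1)$. Convexity, data
processing and the triangle inequality therefore bound the left side of the
lemma by
\[
\E\,\TV(\mu,\widehat\mu)+\E\,\TV(\mu,\pi_Z)+\E\,\TV(F_\#\pi_Z,\pi_Z),
\]
where $F_\#$ denotes the pushforward. By Pinsker's and Jensen's inequalities, it
suffices to bound the three expected KL divergences by $\mathcal R/2$, $H_1$ and
$C/L$. The second equals $H_1$ by definition.

For the first, note that the chains have the same initial law and the same
noises $e_j$. Given the state $W_j$, their next $Y$-coordinates are Gaussian
with covariance $\sigma_{j-1}^2I$. By \eqref{eq:G}, the means differ by
$\frac j{2L}[(\widehat v_{\tau_j}-v^*_{\tau_j})(\tau_jW_j)]_Y$, and
$\frac j{2L}\le\sigma_{j-1}$. The chain rule along the path and \eqref{eq:mean}
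give $\E\,\KL(\mu\|\widehat\mu)\le\mathcal R/2$.

For the third, $f$ is $C^1$ and $(B+1)$-Lipschitz. So $F$ is a diffeomorphism,
and all singular values of $\nabla F$ are at least
$1-\frac{B+1}{2L}\ge\frac12$. Changing variables and using
$\nabla^2V_Z\preceq KI$, we obtain
\[
\KL(F_\#\pi_Z\|\pi_Z)
=\E_{\pi_Z}\big[V_Z\circ F-V_Z-\log|\det\nabla F|\big]
\le\frac CL\,\E_{\pi_Z}\big[1+|b_Z|^2+|f|^2\big].
\]
Both $|b_Z(y)|$ and $|f(y)|$ are at most
$C(1+|\widehat v_{\tau_1}(0)|+|y|+|Z|+|e_1|)$. Since $\|X\|<\infty$ and
$\|\widehat v_{\tau_1}(0)\|^2\le B_v$, the right side has expectation at most
$C/L$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
As $\TV\le1$, we may assume that $L$ is large. By Assumption~\ref{as:density},
every measurable $h$ satisfies
\[
\|h(\D,W_j)\|^2\le\Lambda\,\|h(\D,X+\sigma_j\varepsilon)\|^2
\qquad(2\le j\le M).
\]
We apply this three times:
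\begin{align*}
\|W_j\|^2&\le\Lambda(\|X\|^2+p),\\
\|s_{\sigma_j}(W_j)-s(W_j)\|^2
&\le\Lambda\,\big\|\E[s(X)-s(X+\sigma_j\varepsilon)\mid X+\sigma_j\varepsilon]\big\|^2
 \le\Lambda K^2p\,\sigma_j^2,\\
\mathcal R&\le\Lambda\sum_{j=2}^M\mathcal E_N(\tau_j)
 \le\Lambda C_{\mathrm{time}}L^{3/4}\EFM .
\end{align*}
The second line uses Jensen's inequality, and the third uses
Assumption~\ref{as:time}. The first two lines are \eqref{eq:star}. Next, apply
\eqref{eq:lsi} and \eqref{eq:tweedie} to $U_M=A+\sigma_M\xi_M$, given $(\D,Z)$:
\[
H_M\le\frac1{2m}\,\big\|\sigma_M^{-1}\xi_M+b_Z(U_M)\big\|^2\le CL^{1/2}.
\]
Since $M^3/L^2\ge L^{1/4}/8$, Lemma~\ref{lem:oracle} gives $H_1\le CL^{-2/3}$.
The theorem now follows from Lemma~\ref{lem:output}.
\end{proof}

\subsection{General windows without the comparison assumptions}

This subsection is not needed for Theorem~\ref{thm:main}. It treats the setting
of \cite[Theorem~3]{zhao}, where Assumptions~\ref{as:density} and \ref{as:time}
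are dropped, the warm-up output has a bounded second moment, and $\mathcal R$
remains in the bound.

\begin{theorem}\label{thm:general}
Let Assumptions~\ref{as:joint}--\ref{as:last} hold, and let $\|A\|^2\le B_0$.
Put $T=\sum_{j=1}^{M-1}\sigma_j^2$. There are constants $\delta_0\in(0,1/2]$
and $C$ such that, whenever $2/L\le\delta\le\delta_0$,
\[
\E\,\TV\big(\widehat P_{Y\mid Z},\pi_Z\big)
\le C\Big[\sqrt{\log(1/\delta)}\,e^{-mT/4}+L^{-1/3}\Big]
+\tfrac12\sqrt{\mathcal R}.
\]
\end{theorem}

The bound in \cite{zhao} has $\delta+\sqrt{\delta/L}+1/L$ in place of
$L^{-1/3}$, and it follows from ours. This is clear if $\delta\ge L^{-1/3}$.
Otherwise $T\le4L\delta^3\le4$, and the first term absorbs $L^{-1/3}$. The form
with $e^{-cL\delta^3}$ follows from $T\ge(M-1)^3/(3L^2)$.

\begin{proof}
Choose $\delta_0\le2/(B+1)$, so that Lemma~\ref{lem:output} applies. It suffices
to show that
\begin{equation}\label{eq:goal}
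H_1\le C\log(1/\delta)\,e^{-mT/2}+CL^{-2/3}.
\end{equation}
The first two steps are shorter substitutes for Lemmas 2 and 3 of \cite{zhao}.

\emph{Step 1: condition \eqref{eq:star}.} Let $\sigma=\sigma_j\le2\delta_0$,
with $\delta_0$ so small that $K\sigma^2\le1/4$. Fix $w$, and put
$D^2=\int|x-w|^2\nu_w(x)\,dx$. The field $(x-w)\nu_w(x)$ and its divergence are
integrable, so the divergence integrates to zero. This gives
\begin{align*}
D^2&=p\sigma^2+\sigma^2\int\langle x-w,s(x)\rangle\,\nu_w(x)\,dx\\
&\le p\sigma^2+\sigma^2|s(w)|D+K\sigma^2D^2
 \le p\sigma^2+\sigma^4|s(w)|^2+\tfrac12D^2 .
\end{align*}
Therefore
\begin{equation}\label{eq:pointwise}
|s_\sigma(w)-s(w)|\le KD\le C\sigma(1+|w|),
\end{equation}
and in particular $\|g_j-b_Z(U_j)\|\le C\sigma(1+\|U_j\|)$. Put
$\lambda=m\sigma^2/4$. The map $y\mapsto y+\frac12\sigma^2b_z(y)$ is
$(1-2\lambda)$-Lipschitz, and $\|b_Z(0)\|\le C$. Hence, for small $\delta_0$,
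\[
\|U_j+\tfrac12\sigma^2g_j\|
\le(1-2\lambda+C\sigma\lambda)\|U_j\|+C\lambda
\le(1-\lambda)\|U_j\|+C\lambda .
\]
Square this using convexity, and add the noise variance
$d\sigma_{j-1}^2\le C\lambda$. The result is
$\|U_{j-1}\|^2\le(1-\lambda)\|U_j\|^2+C\lambda$. Since $\|U_M\|^2\le B_0+d$, the
norms $\|U_j\|$ are uniformly bounded. Together with \eqref{eq:pointwise}, this
proves \eqref{eq:star}.

\emph{Step 2: the initial entropy.} Let $\varphi_a$ be the density of
$N(0,aI_d)$. Strong convexity gives
$\pi_z(u+y)\le\pi_z(u)e^{\langle b_z(u),y\rangle-m|y|^2/2}$. Integrating over
$y$ yields $\pi_z(u)\ge\varphi_{1/m}(0)\,e^{-|b_z(u)|^2/(2m)}$. The conditional
density of $U_M$ is at most $\varphi_{\sigma_M^2}(0)$, so
\[
H_M\le\frac d2\log\frac1{m\sigma_M^2}+\frac{\|b_Z(U_M)\|^2}{2m}
\le C\log(1/\delta).
\]

\emph{Step 3: the exponent.} If $M>L^{4/5}$, then $M^3/L^2>L^{2/5}$. Since
$H_M\le C\log L$, Lemma~\ref{lem:oracle} already gives $H_1\le CL^{-2/3}$.

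If $M\le L^{4/5}$, iterate \eqref{eq:rec} with $\theta=\theta_j=(2+x_j^4)^{-1}$.
The factors on the left are no smaller than for $\theta=1/2$. The $j$th summand
in \eqref{eq:unrolled} is multiplied by at most $2+x_j^4$, so the sum is still
$O(L^{2/3})$. By $\log(1+u)\ge u-u^2/2$, the product of all the factors has
logarithm at least
\[
\frac{mT}2-C\sum_{j=2}^M\big(\theta_j\sigma_j^2+\sigma_j^4\big)
\ge\frac{mT}2-CL^{-2/3}\sum_{j\ge1}\frac1{1+x_j^2}-\frac{CM^5}{L^4}
\ge\frac{mT}2-C .
\]
So the coefficient of $H_M$ is at most $Ce^{-mT/2}$, which proves
\eqref{eq:goal}.
\end{proof}

\end{document}
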